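# Sensory capacity of efficient digital sensors and the dimension of the signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor with sensory capacity 1 has efficiency at most 1/2. We ask the reverse question: how large can the capacity be when the efficiency approaches 1? We consider finite-state sensors of a signal that diffuses freely on an $n$-dimensional torus. We work in a digital limit, where the information learned per jump is large compared with the double logarithm of the number of states and of the fastest rate, measured in units of the jump frequency. For $n=1$ and $n=2$ the highest capacity in this limit is exactly 1/2, and it can be approached with efficiency tending to 1. For $n\ge3$ this ceiling is broken by a two-state sensor that switches on a fractal threshold, with a capacity bounded from below through the Hausdorff dimension of harmonic measure. With many states, a capacity of at least $(n-1)/(n+1)$ is approached, again with efficiency tending to 1. For an Ornstein–Uhlenbeck signal, a two-state sensor of rare excursions brings both quantities arbitrarily close to 1, at a vanishing learning rate.

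## I. Introduction

The rate $l$ at which an autonomous sensor learns about a signal is bounded by its entropy production $\sigma$ [1] and by the transfer entropy rate $\mathcal T$. Hartich, Barato and Seifert [2] compared the efficiency $\eta=l/\sigma$ with the sensory capacity $C=l/\mathcal T$ and showed that $C=1$ implies $\eta\le1/2$. For a bare linear Langevin sensor they obtained

$$C\le 2\sqrt{\eta(1-\eta)}, \tag{1}$$

and their numerics support this bound for $\eta\ge1/2$ when a linear memory is added. Matsumoto and Sagawa [3] related $C=1$ to sufficient statistics and applied the linear tradeoff to chemotaxis. The meaning of the learning rate was examined in [4], and the bipartite assumption was removed in [5].

According to (1), an efficient sensor has almost no capacity. However, a Langevin sensor is a limit of many jumps that each carry very little information. To our knowledge, the opposite limit of a switch that learns much from every jump has not been examined in this context.

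In this paper we study that limit for a freely diffusing signal. We find that the limitation on the capacity becomes geometric. In one and two dimensions no finite sensor, with or without a memory, has a limiting capacity above 1/2. A simple threshold approaches this value with $\eta\to1$. In three dimensions a rough threshold does strictly better. The change occurs where the theorem of Jones and Wolff on harmonic measure in the plane [6] gives way to Wolff's counterexample in space [7].

Our upper bound concerns the digital limit defined in Sec. II C. We do not prove that $\eta\to1$ alone forces $C\le1/2$. For $n\ge3$ we prove only lower bounds.

Sec. II contains the definitions and the statement of the results. The two-state sensor is analyzed in Sec. III and two further sensors in Sec. IV. The general bound is derived in Sec. V, and we conclude in Sec. VI. Three estimates needed in Sec. V are proved in the appendices.

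## II. Bipartite processes with a diffusive signal

### A. Definition of the system

Except in Sec. IV B, the signal $x$ is a Brownian motion with generator $\Delta$ on the torus $\mathbb R^n/\mathbb Z^n$. The sensor has $N\ge2$ states $y$, which include any memory. It jumps with smooth rates $w_{yy'}(x)\ge0$, and the joint process is irreducible.

We write $\rho_y(x)$ for the stationary density and $f_{yy'}\equiv\rho_yw_{yy'}$ for the fluxes. Their integrals over $x$ are $P(y)$ and $F_{yy'}$. With the escape rate $V_y\equiv\sum_{y'}w_{yy'}$ and the inflow $\nu_y\equiv\sum_{y'}f_{y'y}$, stationarity reads

$$\Delta\rho_y=\sum_{y'}(f_{yy'}-f_{y'y})=V_y\rho_y-\nu_y,\qquad \sum_y\rho_y=1. \tag{2}$$

Conversely, smooth positive densities and smooth nonnegative fluxes that solve (2) define rates $w_{yy'}=f_{yy'}/\rho_y$. All our sensors are designed in this way.

### B. Learning rate, entropy production and transfer entropy rate

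The learning rate and the entropy production of [2] are

$$l=\sum_{y,y'}\int f_{yy'}\ln\frac{\rho_{y'}}{\rho_y}=\sum_yJ(\rho_y),\qquad J(\rho)\equiv\int\frac{|\nabla\rho|^2}{\rho}, \tag{3}$$

$$\sigma=\sum_{y,y'}\int f_{yy'}\ln\frac{w_{yy'}}{w_{y'y}}=l+\sum_{y,y'}\int f_{yy'}\ln\frac{f_{yy'}}{f_{y'y}}. \tag{4}$$

The second form of $l$ follows from (2) by an integration by parts. The transfer entropy rate of a jump process is [8]

$$\mathcal T=\mathbb E\sum_{y'}w_{y_ty'}(x_t)\ln\frac{w_{y_ty'}(x_t)}{\hat w_{y'}}, \tag{5}$$

where $\hat w_{y'}$ is the mean of $w_{y_ty'}(x_t)$ given the past of the sensor. It satisfies $l\le\mathcal T\le\overline{\mathcal T}$ [2], where

$$\overline{\mathcal T}=\sum_{y,y'}\int f_{yy'}\ln\frac{f_{yy'}P(y)}{F_{yy'}\rho_y},\qquad 
\overline{\mathcal T}-l=\sum_{y,y'}\int f_{yy'}\ln\frac{f_{yy'}P(y')}{F_{yy'}\rho_{y'}}. \tag{6}$$

### C. Digital limit and main results

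Let $V_{\max}\equiv\max_{x,y}V_y(x)$. We define the jump frequency, the information learned per jump, and a dimensionless size,

$$A\equiv\sum_{y,y'}F_{yy'},\qquad \Lambda\equiv l/A,\qquad K\equiv16NV_{\max}/A .$$

Since $A\le V_{\max}$, we have $\ln\ln K>1$. A sequence of sensors is called *digital* if

$$\Lambda/\ln\ln K\to\infty. \tag{7}$$

This holds, for instance, if $\Lambda\to\infty$ and $K$ grows at most exponentially in $\Lambda$. We denote by $C_n^*$ the supremum of $\limsup C$ over digital sequences. It is nondecreasing in $n$, because a sensor may ignore a coordinate.

The harmonic measure of a domain in $\mathbb R^n$ is the law of the point where Brownian motion leaves the domain. Its dimension is the smallest Hausdorff dimension of a set of full measure. The supremum of this dimension over all domains is written $n-b_n$, and $b_n$ is known as Bourgain's constant. A half-space shows that $b_n\le1$. It is known that $b_1=b_2=1$ [6], that $b_3<1$ [7], and that $b_n>0$ [9].

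**Result 1.** *There is an absolute constant $c$ such that, for $n\le2$, every sensor of Sec. II A satisfies*

$$2l\le\mathcal T+cA\ln\ln K. \tag{8}$$

*In particular, $C\le\frac12+c\,(\ln\ln K)/\Lambda$ whenever $l>0$.*

**Result 2.** *For every $n$ and every $C_0<1-b_n/2$ there is a digital sequence of two-state sensors with $\eta\to1$, $l\to\infty$ and $\liminf C\ge C_0$. For $n\ge3$ there is also a digital sequence with $N\to\infty$, $\eta\to1$, $l\to\infty$ and $\liminf C\ge(n-1)/(n+1)$.*

Together with Wolff's theorem $b_3<1$, these results give

$$C_1^*=C_2^*=\tfrac12<C_3^*\le C_4^*\le\dots,\qquad \lim_{n\to\infty}C_n^*=1. \tag{9}$$

### D. Efficiency in the digital limit

We first show that, for any signal, the efficiency can be raised to almost 1 when $\Lambda$ is large, with almost no loss in $l/\overline{\mathcal T}$. We use the standard freedom to add a symmetric flux. Given stationary densities and fluxes, possibly with one-way transitions, set

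$$\tilde f_{yy'}=(1+\theta)f_{yy'}+\theta f_{y'y},\qquad\theta>0 .$$

The net fluxes are unchanged, and so are $\rho_y$ and $l$. The jump frequency becomes $(1+2\theta)A$.

Since $|\ln(\tilde f_{yy'}/\tilde f_{y'y})|\le\ln(1+1/\theta)$, Eq. (4) gives

$$\tilde\sigma-l\le\tfrac12\sum_{y,y'}\int|f_{yy'}-f_{y'y}|\ln(1+1/\theta)\le A\ln(1+1/\theta).$$

At fixed densities, $\overline{\mathcal T}$ is convex and homogeneous of degree one in the fluxes, hence subadditive. By (6), its value on the transposed fluxes is $\overline{\mathcal T}-l$. Its value on $\tilde f$ is therefore at most $(1+2\theta)\overline{\mathcal T}$. With $\theta=1/\Lambda$, the new sensor satisfies

$$\tilde\eta\ge\Big[1+\frac{\ln(1+\Lambda)}{\Lambda}\Big]^{-1},\qquad 
\tilde C\ge\frac{1}{1+2/\Lambda}\,\frac{l}{\overline{\mathcal T}}. \tag{10}$$

If necessary, an arbitrarily small symmetric flux proportional to $\rho_y\rho_{y'}$ makes the process irreducible without affecting any limit. To prove Result 2 it is thus enough to control $l$, $\overline{\mathcal T}$, $A$ and the size of the rates.

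## III. Two-state sensor with a rough threshold

### A. Design of the sensor

The following picture motivates the design. Suppose that the sensor leaves the state $+$ when the signal enters a layer of width $\epsilon$ around a threshold. This requires a rate of order $\epsilon^{-2}$, so the jump transfers the information $2L$, where $L\equiv\ln(1/\epsilon)$. Near a flat threshold $\rho_+$ is of order $\epsilon$, so the jump contributes only $L$ to the learning rate. A better threshold is one near which $\rho_+$ vanishes faster.

Fix $d$ with $n-2<d<n-b_n$ and a small $\delta>0$. Take a domain whose harmonic measure $\omega$ has dimension larger than $d$. Let $u\ge0$ be its Green function, extended by zero and made upper semicontinuous. Away from its pole, $u$ is locally bounded and subharmonic with $\Delta u=\omega$. It vanishes at the regular boundary points, hence $\omega$-almost everywhere.

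The dimension of $\omega$ equals the essential supremum of $\liminf_{r\to0}\ln\omega(B(x,r))/\ln r$ [10]. Hence there are $r_0>0$ and a set $E$ with $\omega(E)>0$ such that

$$u(x)=0,\qquad\omega(B(x,r))\le r^d\qquad(x\in E,\ r\le r_0). \tag{11}$$

Almost every point of $E$ is an $\omega$-density point of $E$ and satisfies $\liminf_{r\to0}r^{-n}\omega(B(x,r))>0$. The latter property yields arbitrarily small radii with $\omega(B(x,3r))\le3^{n+1}\omega(B(x,r))$. We can therefore choose a ball $B$ with

$$\omega(3B\setminus E)\le\delta\,\omega(B),\qquad\omega(B)>0,$$

so small that the closure of $3B$ avoids the pole and fits into the torus. We multiply $u$ and $\omega$ by a constant so that $u\le1/4$ on $3B$. In this section the constants $c$ may depend on all these choices, but not on $\epsilon$.

Let $0\le\chi\le1$ be smooth, equal to 1 on $B$ and supported in $2B$. Let $u_\epsilon$ and $\omega_\epsilon$ be the convolutions with a radial mollifier of radius $\epsilon$. We choose

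$$\rho_+=\chi u_\epsilon+\epsilon^2,\qquad\rho_-=1-\rho_+\ge\tfrac12 .$$

Then $\Delta\rho_+=\chi\omega_\epsilon+h_\epsilon$, with $h_\epsilon=2\nabla\chi\cdot\nabla u_\epsilon+u_\epsilon\Delta\chi$. Eq. (2) is solved by the smooth positive fluxes

$$f_{-+}=\sqrt{h_\epsilon^2+\epsilon^2},\qquad f_{+-}=\chi\omega_\epsilon+(h_\epsilon+f_{-+}). \tag{12}$$

### B. Sensory capacity and efficiency

We first show that the cutoff contributes little. A bounded subharmonic function is locally in $H^1$, so $h_\epsilon$ converges in $L^2$ to $h=2\nabla\chi\cdot\nabla u+u\Delta\chi$. Put $W\equiv\int\chi\,d\omega=-\int h$. The jump frequency converges to $2\int|h|\ge2W>0$.

The ratio $\ln(1/\rho_+)/L$ lies in $[0,2]$. It tends to zero where $\chi u>0$, because $u_\epsilon\ge u$. Moreover, $h=0$ almost everywhere on $\{\chi u=0\}$. Dominated convergence gives

$$\int f_{-+}\ln(1/\rho_+)=o(L). \tag{13}$$

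We insert (12) into (3) and (6). Using (13), the $L^2$ bound on $h_\epsilon$, and the inequality $(a+b)\ln(a+b)\le a\ln2a+b\ln2b$, we obtain

$$l=\int\chi\omega_\epsilon\ln\frac1{\rho_+}+o(L),\qquad 
\overline{\mathcal T}-l\le\int\chi\omega_\epsilon\ln(1+\omega_\epsilon)+o(L). \tag{14}$$

For $x\in E$, Jensen's formula for subharmonic functions expresses the mean of $u$ over the sphere of radius $r$ as a constant times $\int_0^r\omega(B(x,s))s^{1-n}ds$. By (11) this mean is at most $cr^{d+2-n}$. Since $u\ge0$, at all points within distance $\epsilon$ of $E$ we have

$$\rho_+\le c\,\epsilon^{d+2-n},\qquad\omega_\epsilon\le c\,\epsilon^{d-n}.$$

On the remaining points, $\chi\omega_\epsilon$ has mass at most $\delta W$, and $\omega_\epsilon\le c\epsilon^{-n}$. Eq. (14) becomes

$$l\ge(1-\delta)(d+2-n)WL-o(L),\qquad\overline{\mathcal T}-l\le(n-d+\delta n)WL+o(L).$$

Therefore

$$\liminf_{\epsilon\to0}\frac{l}{\overline{\mathcal T}}\ge\frac{(1-\delta)(d+2-n)}{2+\delta n}. \tag{15}$$

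All rates, also after the modification of Sec. II D, are bounded by a power of $1/\epsilon$. Thus $\ln K=O(L)$, while $\Lambda$ is of order $L$, and the sequence is digital. Eq. (10) gives $\eta\to1$ and transfers (15) to $C$. Choosing $\delta$ small and $d$ close to $n-b_n$ proves the first part of Result 2.

## IV. Sensors with capacity and efficiency close to one

### A. Recording where the threshold is crossed

Let $n\ge3$. The next sensor stores a position, waits until the signal has moved a distance $1/4$, and then stores the new position. It is an autonomous version of Muller's walk on spheres [11].

Let $1/\epsilon$ be an integer. The states $y$ are the $N=\epsilon^{-n}$ points of the grid of spacing $\epsilon$. Take a smooth, compactly supported $\psi_0\ge0$ whose integer translates sum to 1, and put $\psi(x)=\epsilon^{-n}\psi_0(x/\epsilon)$. Let $G$ be the Green function of the ball of radius $1/4$ with pole at its center, and let $s$ be the uniform probability measure on its boundary. Define

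$$\phi=G*\psi+\epsilon,\qquad\mu=s*\psi,\qquad Z=\int\phi,$$

$$\rho_y(x)=\frac{\phi(x-y)}{NZ},\qquad f_{yy'}(x)=\frac{\mu(x-y)\,\psi(x-y')}{N^2Z}. \tag{16}$$

We have $\Delta\phi=\mu-\psi$. The grid translates of $\psi$, $\mu$ and $\phi$ sum to $N$, $N$ and $NZ$, respectively. Hence (16) solves (2), and $A=1/Z$ is of order 1.

The function $\phi$ is of order $\epsilon^{2-n}$ on the support of $\psi$ and of order $\epsilon$ on the support of $\mu$. Therefore

$$\Lambda=\int(\psi-\mu)\ln\phi=(n-1)L+O(1).$$

Since $\mu\le c/\epsilon$, every rate is at most $c\epsilon^{-2}$. For each $y$, the mean rates $F_{yy'}/P(y)$ sum to $A$, and at most $c\epsilon^{1-n}$ of them are nonzero. Eq. (6) and Jensen's inequality give

$$\overline{\mathcal T}/A\le2L+(n-1)L+O(1).$$

Again $\ln K=O(L)$, before and after the modification of Sec. II D. Eq. (10) completes the proof of Result 2.

### B. Rare excursions of a confined signal

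The model in [2] has an Ornstein–Uhlenbeck signal. In suitable units its generator is $\mathcal L=\partial_x^2-x\partial_x$, and its stationary density $m$ is the standard Gaussian.

**Result 3.** *For this signal there is a digital sequence of two-state sensors with $C\to1$ and $\eta\to1$. Along this sequence $l\to0$.*

Thus the implication $C=1\Rightarrow\eta\le1/2$ is not stable, even for the signal of [2]. Result 3 also shows that free diffusion is a real hypothesis in Result 1.

For the proof, let $Z\to\infty$, put $R=\sqrt{2\ln Z}$, and set

$$\varphi=\tfrac12x^2-\tfrac12\ln(1+x^2),\qquad q=\frac{Z}{Z+e^\varphi},\qquad p=\frac{1-q}2 .$$

We choose $\rho_+=mp$ and $\rho_-=m(1-p)$. Then $\rho_+=\gamma q/\sqrt{1+x^2}$, with $\gamma=1/(2Z\sqrt{2\pi})$. Using $\varphi'=x^3/(1+x^2)$ and $p'=pq\varphi'$, we find

$$\mathcal Lp=pq\Big[\frac{3x^2}{(1+x^2)^2}-4p\varphi'^2\Big].$$

The stationarity condition $m\mathcal Lp=f_{+-}-f_{-+}$ is therefore solved by

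$$f_{+-}=\frac{3x^2q\,\rho_+}{(1+x^2)^2},\qquad f_{-+}=4pq\,\varphi'^2\rho_+ .$$

The function $q(Rs)$ tends to 1 for $|s|<1$ and is exponentially small in $R^2$ for $|s|>1$, with a Gaussian tail. Consequently, $F\equiv F_{+-}=F_{-+}\simeq2\gamma$ and $P(+)=O(\gamma\ln R)$. All rates, including those added in Sec. II D, are $O(R^2)$. It follows that

$$l=\int\frac{m\,p'^2}{p(1-p)}\ge\int\rho_+q^2\varphi'^2\simeq\gamma R^2\simeq F\ln Z ,$$

while (6) gives

$$\overline{\mathcal T}\le F\ln\frac{cR^2P(+)}F+F\ln\frac{cR^2}F=F\,[\ln Z+O(\ln R)].$$

Hence $l/\overline{\mathcal T}\to1$, $l\to0$, $\Lambda\simeq\frac12\ln Z$ and $\ln K=O(\ln Z)$. Eq. (10) proves Result 3.

## V. General bound in one and two dimensions

### A. Sojourns of the sensor

We now prove Result 1. It suffices to take $n=2$, since a sensor for $n=1$ is one that ignores the second coordinate. From here on all constants are absolute.

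A sojourn in the state $y$ begins with the signal at $z$, lasts for a time $\tau$, and ends with the signal at $\zeta$. We lift the path to the plane, extend $V\equiv V_y$ periodically, and put $r\equiv|\zeta-z|$. The heat kernel and the Green function of $H=-\Delta+V$ on $\mathbb R^2$ satisfy

$$p_t(z,x)\le\frac{e^{-|x-z|^2/4t}}{4\pi t},\qquad g(x)\equiv\int_0^\infty p_t(z,x)\,dt,\qquad\int Vg=1. \tag{17}$$

The potential $V$ is smooth, periodic and not identically zero. Hence $g$ and its derivatives decay exponentially, and $|\ln g|$ grows at most linearly at infinity. This justifies the integrations by parts below.

Given $(y,z)$, the pair $(\tau,\zeta)$ has the density $p_\tau(z,\zeta)V(\zeta)$, with expectation $\mathbb E_z$. Brackets $\langle\cdot\rangle$ include the further average over $(y,z)$ with the weight $\nu_y(z)/A$. Inside these averages, $V$, $g$ and $\nabla g$ are evaluated at $\zeta$. In particular, $\langle\tau\rangle=1/A$. The central quantity is

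$$\ell\equiv\langle\ln(1+1/g)\rangle,$$

which measures how strongly the density is depleted at the place where the sensor jumps. In Appendices A, B and C we prove, respectively,

$$\langle g\rangle+\ell+\langle r^2/\tau\rangle\le c\ln K, \tag{18}$$

$$l/A\le\ell+c\ln\ln K, \tag{19}$$

$$\mathcal T/A\ge\langle\ln(V\tau)\rangle-c\ln\ln K. \tag{20}$$

Result 1 follows once we show that a strong depletion requires a large rate,

$$\langle\ln(V\tau)\rangle\ge2\ell-c\ln\ln K. \tag{21}$$

### B. General proof

The factor 2 in (21) comes from the topology of the plane. For every $(y,z)$ we claim that

$$\mathbb E_z\ln|\nabla g|\ge-\mathbb E_z\ln r-\ln(2\pi e). \tag{22}$$

The idea of averaging $\ln|\nabla g|$ over the exit distribution comes from the work of Carleson and of Jones and Wolff on absorbing boundaries [6,12]. Eq. (22) is a version for an arbitrary killing rate.

Put $\ln R\equiv\mathbb E_z\ln r$. The equation $\Delta g=Vg-\delta_z$ and the decay at infinity give

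$$2\pi g(x)=\mathbb E_z\ln|x-\zeta|-\ln|x-z| .$$

For large $t$, the level set $\{g=t\}$ is therefore asymptotically a circle of radius $Re^{-2\pi t}$. On it $|\nabla g|\simeq e^{2\pi t}/(2\pi R)$, and the total flux through it is $1$ up to an exponentially small error. The divergence theorem yields

$$\int_{g<t}Vg\ln|\nabla g|=2\pi t-\ln(2\pi R)+o(1)-\int_{g<t,\ \nabla g\ne0}\nabla g\cdot\nabla\ln|\nabla g|. \tag{23}$$

To justify this at critical points, replace $\ln|\nabla g|$ by $\frac12\ln(|\nabla g|^2+\delta^2)$ and let $\delta\to0$. The left side converges monotonically, and the last integrand is dominated by $|\nabla^2g|$.

Let $\kappa\equiv-\nabla\cdot(\nabla g/|\nabla g|)$ be the curvature of the level lines. Then

$$\nabla g\cdot\nabla\ln|\nabla g|=\Delta g+\kappa|\nabla g| .$$

The first term contributes at most $\int Vg=1$ to the last integral in (23). By the coarea formula, the second contributes $\int_0^tds\oint_{g=s}\kappa$.

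For $s>0$ the set $\{g>s\}$, with $z$ included, is bounded. It is also connected, since a component not containing $z$ would violate the maximum principle for the subharmonic function $g$. By Sard's theorem its boundary is smooth for almost every $s$. The Gauss–Bonnet theorem then gives

$$\oint_{g=s}\kappa=2\pi\,(1-\text{number of holes})\le2\pi .$$

The last integral in (23) is thus at most $1+2\pi t$. Letting $t\to\infty$ proves (22).

Next we compare the gradient with the rate. An integration by parts against $\ln[g/(1+g)]$, which vanishes at the pole, gives

$$\int\frac{|\nabla g|^2}{g(1+g)}=\int Vg\ln(1+1/g).$$

Since $\zeta$ has the density $Vg$, it follows that

$$\Big\langle\frac{|\nabla g|^2}{Vg^2(1+g)}\Big\rangle\le\ell .$$

We apply Jensen's inequality and use $-\ln g=\ln(1+1/g)-\ln(1+g)$ to obtain

$$\langle\ln V\rangle\ge2\langle\ln|\nabla g|\rangle+2\ell-3\ln(1+\langle g\rangle)-\ln\ell .$$

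Adding $\langle\ln\tau\rangle$ and inserting (22) leads to

$$\langle\ln(V\tau)\rangle\ge2\ell-\ln\langle r^2/\tau\rangle-3\ln(1+\langle g\rangle)-\ln\ell-2\ln(2\pi e).$$

With (18) this is (21). Combining (19), (20) and (21) gives $\mathcal T/A\ge2l/A-c\ln\ln K$, which is (8). The bound on $C$ follows from $\mathcal T\ge l$.

## VI. Conclusion

For digital sensors of a freely diffusing signal, an efficiency close to 1 is compatible with a large sensory capacity, in contrast to the linear bound (1). In one and two dimensions the state of such a sensor retains, in the limit, at most half of the transferred information. By (8), a capacity that exceeds 1/2 by a fixed amount requires at least of order $l/\ln\ln K$ jumps per unit time, however much energy is dissipated. From three dimensions on this restriction disappears for capacities slightly above 1/2, and in high dimension both figures of merit can be close to 1.

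The relation to harmonic measure also works in the other direction. By Result 2, any bound $C_n^*\le\theta$ implies $b_n\ge2(1-\theta)$. For $n=2$ our two results thus return the Jones–Wolff theorem, which was not used in their proofs.

Two questions remain open. The first is the value of $C_n^*$ for $n\ge3$, where even a proof of $C_n^*<1$ would contain Bourgain's theorem. The second is whether, for $n\le2$, the condition $\eta\to1$ implies $\limsup C\le1/2$ without assumption (7). This would require control of sensors that combine highly informative jumps with many nearly reversible ones.

## Appendix A: Estimates for a single sojourn

Put $\beta\equiv NV_{\max}^2/A$, so that $\beta\ge V_{\max}$ and $\beta/A\le K^2$. We split the Green function into an early and a late part,

$$g_1\equiv\int_0^\infty e^{-\beta t}p_t\,dt,\qquad g_2\equiv g-g_1,\qquad M\equiv\sup_xg_2(x).$$

The semigroup property and (17) give $p_t(z,x)\le\mathbb P_z(\tau>t/2)/(2\pi t)$. Therefore

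$$M\le\frac1{2\pi}\,\mathbb E_z\int_0^{2\tau}\frac{1-e^{-\beta t}}t\,dt\le1+\mathbb E_z\ln(1+2\beta\tau).$$

With $\langle\tau\rangle=1/A$ and Jensen's inequality we obtain

$$\langle M\rangle\le c\ln K. \tag{A1}$$

Furthermore, $\int g_1^2=\int_0^\infty te^{-\beta t}p_t(z,z)\,dt\le1/(4\pi\beta)$. Hence

$$\mathbb E_zg=\int V(gg_2+g_1g_2+g_1^2)\le2M+1,$$

and $\langle g\rangle\le c\ln K$.

The density $Vg$ of $\zeta$ has the second moment $\mathbb E_zr^2=4\mathbb E_z\tau$. Its differential entropy is thus at most $\ln(4\pi e\,\mathbb E_z\tau)$. Writing $-\ln g=\ln V-\ln(Vg)$, we find

$$\ell=\langle-\ln g\rangle+\langle\ln(1+g)\rangle\le\ln\frac{4\pi eV_{\max}}A+\ln(1+\langle g\rangle)\le c\ln K .$$

Finally, given $(y,z,\zeta)$, the duration has the density $p_t/g$. By (17), the conditional probability of $r^2/4\tau>s$ is at most $e^{-s}/g$ for $s\ge1$. We use this bound for $s\ge1+\ln(1+1/g)$ and the bound 1 otherwise. Integration over $s$ gives $\langle r^2/4\tau\rangle\le2+\ell$, which completes the proof of (18).

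## Appendix B: Upper bound on the learning rate

Fix $y$ and omit this index. On the torus write $\rho=\rho_1+\rho_2$, where $\rho_i$ is the periodization of $g_i$, integrated over $z$ with the weight $\nu(z)$. Since $\nu\le V_{\max}$,

$$\rho_1=(H+\beta)^{-1}\nu\le\min(\rho,\varepsilon),\qquad\varepsilon\equiv V_{\max}/\beta .$$

We split $J(\rho)=\int\nabla\rho_1\cdot\nabla\ln\rho+\int\nabla\rho_2\cdot\nabla\ln\rho$. By (2), the first term equals

$$\int\rho_1\big(|\nabla\ln\rho|^2+\nu/\rho-V\big)\le\int\rho_1|\nabla\ln\rho|^2+\int\nu .$$

Using $\min(\rho,\varepsilon)\le2\rho\varepsilon/(\rho+\varepsilon)$ and (2) again, we get

$$\int\rho_1|\nabla\ln\rho|^2\le2\int\frac{\varepsilon|\nabla\rho|^2}{\rho(\rho+\varepsilon)}=2\int(V\rho-\nu)\ln(1+\varepsilon/\rho)\le2\varepsilon V_{\max}=\frac{2A}N .$$

By the Cauchy–Schwarz inequality and $\rho_2\le\rho$, the second term is at most $\frac12J(\rho_2)+\frac12J(\rho)$. Summing over $y$ gives

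$$l\le\sum_yJ(\rho_{2,y})+6A .$$

The functional $J$ is convex and homogeneous of degree one. Hence $\sum_yJ(\rho_{2,y})\le A\langle J(g_2)\rangle$, where $J(g_2)$ is an integral over the plane. Now $Hg_2=\beta g_1$ and $\int\beta g_1\le1$. Since $s\ln(1+1/s)$ is increasing and $g_2\le g$,

$$J(g_2)=\int(\beta g_1-Vg_2)\ln g_2\le\ln(1+M)+\int Vg\ln(1+1/g).$$

Thus $l/A\le\ell+\ln(1+\langle M\rangle)+6$, and (A1) gives (19).

## Appendix C: Lower bound on the transfer entropy rate

The log sum inequality applied to (5) gives

$$\mathcal T\ge\mathbb E[V\ln V]-\mathbb E[\hat V\ln\hat V],$$

where $\hat V$ is the mean escape rate given the past of the sensor. The first term equals $A\langle\ln V\rangle$.

By Jensen's inequality, $\mathbb E[\hat V\ln\hat V]$ can only increase if we also condition on the entrance point $z$ of the current sojourn. By the strong Markov property, the conditional escape rate then becomes $k(t)/S(t)$. Here $t$ is the age of the sojourn, and $k$ and $S$ are the density and the survival function of $\tau$ given $(y,z)$. Since $-\int k\ln S\,dt=1$, we obtain

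$$\mathcal T/A\ge\langle\ln V\rangle-\langle\ln k(\tau)\rangle-1. \tag{C1}$$

It remains to show that the duration of a sojourn cannot be sharply predicted. Let $j\equiv\lceil r/\sqrt\tau\rceil$, and let $k_j(t)$ be the joint density of $\tau$ and $j$. Take a smooth cutoff $0\le\chi\le1$ that equals 1 on $B(z,j\sqrt t)$, with $\|\chi\|_2\le cj\sqrt t$ and $\|\Delta\chi\|_\infty\le c/t$. The spectral theorem and (17) give $\|Hp_t\|_2\le(2/et)\|p_{t/2}\|_2\le ct^{-3/2}$. Since $Vp_t=Hp_t+\Delta p_t$,

$$k_j(t)\le\int\chi Vp_t\le\|\chi\|_2\|Hp_t\|_2+\|\Delta\chi\|_\infty\le cj/t .$$

The mean of $\ln[k(\tau)/k_j(\tau)]$ is a conditional entropy of the positive integer $j$. It is therefore at most $1+\ln\langle j\rangle$. Hence

$$\langle\ln k(\tau)\rangle\le-\langle\ln\tau\rangle+c+2\ln\langle j\rangle .$$

By (18), $\langle j\rangle\le1+\langle r^2/\tau\rangle^{1/2}\le c\ln K$. Inserting these bounds into (C1) proves (20).

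## References

[1] A. C. Barato, D. Hartich and U. Seifert, *Efficiency of cellular information processing*, New J. Phys. **16**, 103024 (2014).

[2] D. Hartich, A. C. Barato and U. Seifert, *Sensory capacity: an information theoretical measure of the performance of a sensor*, Phys. Rev. E **93**, 022116 (2016), arXiv:1509.02111.

[3] T. Matsumoto and T. Sagawa, *Role of sufficient statistics in stochastic thermodynamics and its implication to sensory adaptation*, Phys. Rev. E **97**, 042103 (2018).

[4] R. A. Brittain, N. S. Jones and T. E. Ouldridge, *What we learn from the learning rate*, arXiv:1702.06041.

[5] R. Chétrite, M. L. Rosinberg, T. Sagawa and G. Tarjus, *Information thermodynamics for interacting stochastic systems without bipartite structure*, arXiv:1905.06216.

[6] P. W. Jones and T. H. Wolff, *Hausdorff dimension of harmonic measures in the plane*, Acta Math. **161**, 131 (1988).

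[7] T. H. Wolff, *Counterexamples with harmonic gradients in $\mathbb R^3$*, in *Essays on Fourier Analysis in Honor of Elias M. Stein* (Princeton University Press, 1995).

[8] R. E. Spinney, M. Prokopenko and J. T. Lizier, *Transfer entropy in continuous time, with applications to jump and neural spiking processes*, Phys. Rev. E **95**, 032319 (2017).

[9] J. Bourgain, *On the Hausdorff dimension of harmonic measure in higher dimension*, Invent. Math. **87**, 477 (1987).

[10] K. Falconer, *Techniques in Fractal Geometry* (Wiley, 1997), Chap. 10.

[11] M. E. Muller, *Some continuous Monte Carlo methods for the Dirichlet problem*, Ann. Math. Statist. **27**, 569 (1956).

[12] L. Carleson, *On the support of harmonic measure for sets of Cantor type*, Ann. Acad. Sci. Fenn. Ser. A I Math. **10**, 113 (1985).
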